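# A Necessary and Sufficient Step-Size Condition for Mann Iteration of Nonexpansive Mappings to Converge with Its Evolution Equation

Claude

*Autonomous unpublished manuscript*

We determine the steps $t_n\in(0,1]$, $\sum t_n=\infty$, with the following property: for every nonexpansive mapping $T$ with a fixed point, in every Banach space, Mann iteration converges strongly from all initial points and indices exactly when all solutions of $u'=Tu-u$ converge strongly. For nonincreasing steps the condition is $\sum t_n/n<\infty$. When the condition fails, both implications fail in $c_0$. In separable spaces the constant steps which give convergence can form any $G_\delta$ subset of $(0,1]$, whereas in $L^p$, $2\le p<\infty$, the equivalence holds whenever $\sup t_n<1$.

## 1. INTRODUCTION

Our purpose is to decide when strong convergence of the steepest descent process

$$x_{n+1}=x_n-t_nAx_n,\qquad 0<t_n\le1,\qquad \sum_{n=0}^\infty t_n=\infty, \tag{$*$}$$

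is a property of the operator $A=I-T$ alone, where $T$ is nonexpansive. For such operators $(*)$ is the Mann iteration.

Throughout, $D$ is a closed convex subset of a real Banach space $X$. The mapping $T:D\to D$ satisfies $\|Tx-Ty\|\le\|x-y\|$ and has a nonempty fixed point set $F(T)$. A sequence $\mathbf t=(t_n)$ as in $(*)$ is called a *step sequence*. The operator $A$ is accretive, and the problem

$$\frac{du}{dt}=-Au,\qquad u(0)=x\in D, \tag{1.1}$$

defines a semigroup $S(t)$ of nonexpansive self-mappings of $D$.

We call the semigroup *convergent* if $S(t)x$ converges strongly as $t\to\infty$ for each $x\in D$. We call the process $(*)$ *convergent* if it converges strongly whenever it is started at an index $m\ge0$ from a point $x_m\in D$. All such limits lie in $F(T)$. It suffices to consider $m=0$ if the steps are constant. The same is true if $D=X$ and all $t_n<1/2$, since each $I-t_nA$ is then onto.

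Genel and Lindenstrauss [5] showed that $(*)$ need not be convergent even in Hilbert space. Two kinds of positive result are relevant here.

(i) Let $X$ be uniformly convex and let the steps be bounded away from $1$. Senter and Dotson [11] obtained strong convergence from an inequality

$$\|x-Tx\|\ge f(d(x,F(T))), \tag{1.2}$$

where $f$ is strictly increasing and $f(0)=0$. Xu and Roach [13] showed that a sequence $(*)$ converges strongly if and only if such an inequality holds along that sequence. They also gave a parallel criterion for a class of quasi-accretive operators. These criteria are expressed through the iterates, so they do not reveal whether the outcome depends on the steps.

(ii) The transfer of convergence between semigroups and difference schemes has been studied by Passty [9], Miyadera and Kobayasi [8], Güler [6], and others; see [10] for a survey and [4] for explicit schemes. Writing $\tau_n=\sum_{k<n}t_k$, Vigeral [12, Corollary 3.12] proved in every Banach space that

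$$\|x_n-S(t)x_0\|\le\|Ax_0\|\Big((t-\tau_n)^2+\sum_{k<n}t_k^2\Big)^{1/2}. \tag{1.3}$$

Hence $(*)$ and (1.1) are convergent together if $\sum t_n^2<\infty$. To our knowledge this is the best condition recorded for general Banach spaces.

Two questions remain. For which steps is convergence of (1.1) necessary and sufficient for convergence of $(*)$? For the other steps, how far can the outcome depend on them?

Theorem 1 answers the first question for the class of all Banach spaces. For nonincreasing steps the condition is $\sum t_n/n<\infty$. In particular, the customary assumption $t_n\to0$ is not enough. Theorem 2 answers the second question for constant steps in separable spaces: the sets of successful steps are exactly the $G_\delta$ subsets of $(0,1]$. Theorem 3 shows that no dependence occurs in $L^p$, $2\le p<\infty$, among steps bounded away from $1$.

The representation of the iterates by random walks comes from Cominetti, Soto, and Vaisman [3]. The use of transport duality to build extremal nonexpansive mappings is due to Bravo and Cominetti [1], who treated one orbit of one process in $\ell^\infty$. Here we compare two processes and must control every orbit of one of them. Step I below is related to the localization estimates of [7] for martingales with conditional variances bounded below. Our variances may tend to zero, and we need the exact rate at which localization becomes possible.

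## 2. MAIN RESULTS

Recall that $\|Ax_n\|$ and $\|AS(t)x\|$ are nonincreasing, as is the distance from an orbit of either kind to a fixed point. We shall use the estimate [3, Theorem 1 and (13)]

$$\|Ax_n\|\le 2\,d(x_0,F(T))\Big(\pi\sum_{k<n}t_k(1-t_k)\Big)^{-1/2}. \tag{2.1}$$

For real $t$ and integers $j\ge0$ put

$$V(t)=\sum_{\tau_k<t}t_k^3,\qquad \omega_j=2^{-j}\Big(\sum_{4^j\le\tau_k<4^{j+1}}t_k^3\Big)^{1/2}.$$

Then $|V(t)-V(s)|\le|t-s|+1$ and $\omega_j\le2$.

**DEFINITION 1.** A step sequence satisfies *condition* (C) if $\sum_j\omega_j<\infty$.

Deleting finitely many initial steps changes $\omega_j$ by $O(2^{-j})$, and so does not affect (C).

Next we attach random variables to $\mathbf t$. Define probability weights by

$$\mu_n(-1)=\prod_{0\le i<n}(1-t_i),\qquad \mu_n(k)=t_k\prod_{k<i<n}(1-t_i)\quad(0\le k<n).$$

Induction gives

$$x_n=\mu_n(-1)x_0+\sum_{0\le k<n}\mu_n(k)Tx_k. \tag{2.2}$$

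Put $g_n=\sum_{0\le k<n}\mu_n(k)t_k^2\le1$, so that $g_0=0$ and $g_{n+1}=t_n^3+(1-t_n)g_n$.

Let $Y$ be exponentially distributed with mean $1$, and let $\lambda_n=-\log(1-t_n)\in(0,\infty]$. Define nondecreasing functions on $(0,\infty)$ by

$$\zeta_0(y)=y,\qquad \zeta_{n+1}(y)=\begin{cases}t_n,&y\le\lambda_n,\\ t_n+\zeta_n(y-\lambda_n),&y>\lambda_n,\end{cases}$$

and set $Z_n=\zeta_n(Y)$. We have $\mathbb P(Y\le\lambda_n)=t_n$, and $Y$ has no memory. Hence $\tau_n-Z_n$ equals $\tau_k$ with probability $\mu_n(k)$ for $0\le k<n$, and with probability $\mu_n(-1)$ it is distributed as $-Y$. By induction,

$$\mathbb EZ_n=1,\qquad \mathbb P(Z_n>z)\le e^{1-z},\qquad \mathbb EV(\tau_n-Z_n)=V(\tau_n)-g_n. \tag{2.3}$$

In the decomposition

$$Z_{n+1}-Y=\big(t_n-\min\{Y,\lambda_n\}\big)+\mathbf 1_{Y>\lambda_n}\big(\zeta_n(Y-\lambda_n)-(Y-\lambda_n)\big)$$

the two terms are centred and orthogonal. The second has variance $(1-t_n)\mathbb E(Z_n-Y)^2$. The first has variance

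$$2t_n-t_n^2+2(1-t_n)\log(1-t_n)=\sum_{k\ge3}\frac{2t_n^k}{k(k-1)}\in[t_n^3/3,\;t_n^3].$$

Let $d_2$ be the quadratic Wasserstein metric, that is, the least $L^2$ distance between random variables with two given laws. On the line it is attained by the monotone coupling. Comparison with the recursion for $g_n$ therefore gives

$$g_n/3\le d_2(Z_n,Y)^2=\mathbb E(Z_n-Y)^2\le g_n. \tag{2.4}$$

For a second step sequence $\mathbf s$, write $\sigma_m,\nu_m,Z'_m$ in place of $\tau_m,\mu_m,Z_m$.

**DEFINITION 2.** We say that $\mathbf t$ is *separated from* $\mathbf s$ if $\mathbf t$ violates (C) and there are $c,K>0$ such that

$$d_2(Z_n,Z'_m)^2\ge cg_n-K/\min\{\tau_n,\sigma_m\},\qquad n,m\ge1. \tag{2.5}$$

**THEOREM 1.** *For a step sequence $\mathbf t$ the following are equivalent.*

(a) *Condition* (C) *holds.*

(b) *For all $X,D,T$ as in Section 1, if the semigroup is convergent then so is $(*)$.*

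(c) *For all such $X,D,T$, if $(*)$ is convergent then so is the semigroup.*

*If* (C) *fails, each of* (b) *and* (c) *has a counterexample with $D=X=c_0$ and $F(T)=\{0\}$. For nonincreasing steps,* (C) *is equivalent to $\sum_{n\ge1}t_n/n<\infty$.*

*Proof. Necessity.* The *$\mathbf t$-walk* is the Markov chain on $(-\infty,0)\cup\{\tau_0,\tau_1,\dots\}$ which moves down by a copy of $Z_n$ from $\tau_n$, and by a copy of $Y$ from a negative point. A *coupled walk* is a Markov chain $(a_i,b_i)$ whose transition law at each state has the transition laws of the $\mathbf t$-walk and the $\mathbf s$-walk as marginals.

**Step I.** *Let $\mathbf t$ be separated from $\mathbf s$, and fix a coupled walk and $L>0$. Let $q(a,b)$ be the probability that the walk started at $(a,b)$ ever lies in $[0,L]^2$. Then $q(a,b)\to0$ as $\max\{a,b\}\to\infty$.*

Below, $K$ denotes various constants independent of $j$ and of the starting point. Put $h_i=a_i-b_i$, $g(\tau_n)=g_n$, and $g(a)=0$ for $a<0$. By (2.3), the four sequences

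$$\begin{gathered}a_i+i,\qquad h_i,\qquad V(a_i)+\sum_{l<i}g(a_l),\\ \sum_{l<i}\Big((h_{l+1}-h_l)^2-\mathbb E[(h_{l+1}-h_l)^2\mid a_l,b_l]\Big)\end{gathered} \tag{2.6}$$

are martingales whose increments have uniformly bounded conditional second moments. For $h_i$ the same is true of the fourth moments.

If $a<0$ then $q(a,b)=0$. If $a=\tau_n$, the square can be reached only within $n$ steps, so the maximal inequality gives

$$q(\tau_n,b)\le Kn(|\tau_n-b|-L)^{-2}\qquad\text{when }|\tau_n-b|>L. \tag{2.7}$$

It therefore suffices to prove that $\sup_bq(a,b)\to0$ as $a\to\infty$.

Let $j$ be large and $I_j=[4^j-3^j,\,4^j+3^j]$. Given $2\cdot4^j\le a_0\le4^{j+2}$, put $N=\lfloor a_0-4^j\rfloor$. Let $G$ be the event that none of the martingales (2.6) differs at time $N$ from its initial value by more than $3^j-1$. By Chebyshev's inequality,

$$\mathbb P(G^c)\le K(4/9)^j. \tag{2.8}$$

On $G$ we have $a_N\in I_j$. As the walks decrease, the square has then not yet been reached.

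Put $\delta=1/32$ and $z_i=h_i/(M2^{j+1})$. Choose the constant $M$ so large that $\mathbb E[(z_N-z_i)^2\mid a_i,b_i]\le\delta^5$ for all $i\le N$. With $\phi(z)=1/(1+|z|)$, we claim that for some constant $c_1\in(0,1/2)$, all large $j$, and all $a_0\in I_{j+1}$,

$$\mathbb E\phi(2z_N)\le\big(1-c_1\omega_j+K(\sqrt3/2)^j\big)\phi(z_0). \tag{2.9}$$

*Case I.* $|z_0|\ge\delta$. Apply Chebyshev's inequality to the event $|z_N-z_0|>|z_0|/4$. This gives

$$\mathbb E\phi(2z_N)\le\phi(\tfrac32z_0)+16\delta^5z_0^{-2}\le(1-\delta/3+32\delta^3)\phi(z_0)\le(1-\delta/4)\phi(z_0).$$

Since $\omega_j\le2$, (2.9) holds if $c_1\le\delta/8$.

*Case II.* $|z_0|<\delta$. Let $\rho$ be the first time at which $|z_i|\ge\delta$. On $\{\rho>N\}$ we have $z_N^2\le\delta|z_N|$. On $\{\rho\le N\}$, the conditional expectation of $z_N^2$ at time $\rho$ is at most

$$z_\rho^2+\delta^5\le2z_\rho^2\le4\delta|z_\rho|+8\delta^{-2}(z_\rho-z_{\rho-1})^4.$$

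The last inequality follows by considering whether $|z_\rho-z_{\rho-1}|$ exceeds $\delta$. Since $|z_i|$ is a submartingale, we obtain

$$\mathbb Ez_N^2\le4\delta\,\mathbb E|z_N|+K4^{-j}.$$

Now $\phi(2z)\le1-2|z|+4z^2$ and $1-\mathbb E|z_N|\le1-|z_0|\le\phi(z_0)$. Hence

$$\mathbb E\phi(2z_N)\le\phi(z_0)-\tfrac12\mathbb E|z_N|+K4^{-j}. \tag{2.10}$$

It remains to bound $\mathbb E|z_N|$ from below. On $G$, for large $j$, both $a_i$ and $b_i$ exceed $4^{j-1}$ for all $i\le N$. Thus (2.5) and the last two martingales in (2.6) give, on $G$,

$$\Sigma:=\sum_{l<N}(h_{l+1}-h_l)^2\ge c\big(V(a_0)-V(a_N)\big)-K3^j\ge c4^j\omega_j^2-K3^j.$$

Burkholder's weak type inequality for the square function of a martingale [2, Theorem 3.1] gives $r\,\mathbb P(\Sigma^{1/2}\ge r)\le3\,\mathbb E|h_N|$ for every $r>0$. Since $\mathbb P(G)\ge1/2$, there is a constant $c_2>0$ with

$$\mathbb E|z_N|\ge c_2\omega_j-K(\sqrt3/2)^j.$$

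Together with (2.10) and $1/2\le\phi(z_0)\le1$, this proves (2.9).

Fix a large $J$. By (2.7), the inequality

$$q(a,b)\le Q_j\,\phi\Big(\frac{a-b}{M2^j}\Big)+e_j\qquad(a\in I_j)$$

holds for $j=J$ with $e_J=0$ and some finite $Q_J$. By the Markov property, (2.8), and (2.9), it passes from $j$ to $j+1$ with

$$Q_{j+1}=\big(1-c_1\omega_j+K(\sqrt3/2)^j\big)Q_j,\qquad e_{j+1}=e_j+K(4/9)^j.$$

As (C) fails, $Q_j\to0$. For $4^{j+1}\le a\le4^{j+2}$, another use of (2.8) gives $q(a,b)\le Q_j+e_j+K(4/9)^j$. Therefore

$$\limsup_{a\to\infty}\,\sup_bq(a,b)\le K(4/9)^J,$$

with $K$ independent of $J$. Letting $J\to\infty$ completes Step I.

**Step II.** *For every step sequence $\mathbf t$ there is a nonexpansive $T_{\mathbf t}:c_0\to c_0$, with $0$ as its only fixed point, which has the following properties. Some orbit $(x_n)_{n\ge0}$ with steps $\mathbf t$ does not converge strongly. If either of $\mathbf t,\mathbf s$ is separated from the other, every orbit $(v_m)_{m\ge0}$ with steps $\mathbf s$ converges strongly to $0$.*

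Choose integers $0=m_0<m_1<\cdots$ such that

$$\prod_{m_i\le k<m_{i+1}}(1-t_k)\le2^{-i-2}. \tag{2.11}$$

Let $H_n=\{-1,\dots,n-1\}$ for $0\le n<m_1$, and $H_n=\{m_{i-1},\dots,n-1\}$ for $m_i\le n<m_{i+1}$, $i\ge1$. Put $\varepsilon_n=2^{-n-3}$, and let $\mathcal F_n$ be the finite set of all functions from $H_n$ to $[0,1]\cap\varepsilon_n\mathbb Z$.

Index the coordinates of $c_0$ by the pairs $(n,f)$ with $n\ge0$ and $f\in\mathcal F_n$, and call $n$ the *level*. Let $\chi$ be the nearest point mapping of $\mathbb R$ onto $[0,1]$. Define $\ell_{-1}=0$ and

$$\ell_n(v)=\chi\Big(\min_{f\in\mathcal F_n}\Big\{v(n,f)+\sum_{k\in H_n}\mu_n(k)f(k)\Big\}-\varepsilon_n\Big),$$

$$(Tv)(n,f)=\max_{k\in H_n}\big(\ell_k(v)-f(k)\big)^+.$$

Each $\ell_n$ is $1$-Lipschitz, and

$$0\le\ell_n(v)\le|v(n,0)|,\qquad 0\le(Tv)(n,f)\le\max_{k\in H_n}\ell_k(v). \tag{2.12}$$

Since $\min H_n\to\infty$, the mapping $T=T_{\mathbf t}$ takes $c_0$ into itself. It is nonexpansive and $T0=0$.

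Level $0$ of $Tv$ vanishes, and level $n$ depends only on lower levels of $v$. By induction on the level, every orbit with any step sequence tends to $0$ coordinatewise. In particular $F(T)=\{0\}$.

*The orbit with steps $\mathbf t$.* Let $x_0(n,f)=1-f(-1)$ for $n<m_1$, and $x_0(n,f)=0$ otherwise. Put $r_{-1}=1$ and $r_n=\ell_n(x_n)$ for $n\ge0$. All terms of (2.2) are nonnegative, so

$$x_n(n,f)\ge\sum_{k\in H_n}\mu_n(k)\big(r_k-f(k)\big).$$

Consequently $r_n\ge\sum_{k\in H_n}\mu_n(k)r_k-\varepsilon_n$.

Consider the chain of indices which starts at $n$, moves from $k$ according to $\mu_k$, and stops at $-1$. Let $\theta_n$ be the probability that every move $k\to k'$ has $k'\in H_k$. The preceding inequality gives $r_n\ge\theta_n-\sum_{k=0}^n\varepsilon_k$ by induction.

The chain visits the indices $0\le k<n$ independently, with probabilities $t_k$. A move out of $H_k$ skips a whole block $[m_i,m_{i+1})$, so $\theta_n\ge1/2$ by (2.11). Thus $\|x_n\|\ge r_n\ge1/4$ for all $n$. As $x_n\to0$ coordinatewise, it does not converge strongly.

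*The orbits with steps $\mathbf s$.* By nonexpansiveness and density, we may suppose that $v_0$ vanishes above some level $N$. Put $R(n,m)=\ell_n(v_m)$, and $R=0$ if either index is $-1$. We claim that for $n>N$ and $m\ge0$,

$$R(n,m)\le\max_\gamma\sum_{k,l}\gamma(k,l)R(k,l), \tag{2.13}$$

where $\gamma$ ranges over the probability measures with marginals $\mu_n$ and $\nu_m$.

By linear programming duality, the maximum equals $\sum\mu_n(k)f(k)+\sum\nu_m(l)\psi(l)$ for some $f,\psi$ satisfying

$$f(k)+\psi(l)\ge R(k,l)\qquad(-1\le k<n,\ -1\le l<m).$$

Adding opposite constants to $f$ and $\psi$, we arrange that $\min f=0$. Then $\psi\ge0$. Since $R\le1$, we may replace $f$ by $\min\{f,1\}$. Round $f$ up on $H_n$ to the nearest $\tilde f\in\mathcal F_n$. Then $(Tv_l)(n,\tilde f)\le\psi(l)$ for $0\le l<m$, and $v_0(n,\tilde f)=0\le\psi(-1)$. By (2.2),

$$v_m(n,\tilde f)\le\sum_l\nu_m(l)\psi(l).$$

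Using $\tilde f$ in the definition of $\ell_n(v_m)$ proves (2.13), since $\varepsilon_n$ absorbs the rounding error.

Now define a coupled walk. From $(\tau_n,\sigma_m)$ with $n>N$, draw $(k,l)$ from a maximizing $\gamma$ and move to $(\tau_k,\sigma_l)$. Here the index $-1$ stands for an independent copy of $-Y$. From all other states let the two walks move independently.

Given $\varepsilon>0$, coordinatewise convergence provides $L>\tau_N$ such that $R(k,l)\le\varepsilon$ whenever $k\le N$ and $\sigma_l>L$. Iterate (2.13) until the first index is at most $N$ or the second is $-1$. At that moment either $R\le\varepsilon$ or the walk is in $[0,L]^2$. Hence

$$R(n,m)\le\varepsilon+q(\tau_n,\sigma_m)\qquad(n,m\ge0).$$

Step I, with the two sequences interchanged if necessary, yields $\sup_nR(n,m)\to0$ as $m\to\infty$. By (2.12), $\|Tv_m\|\to0$, and then $\|v_m\|\to0$ by (2.2).

**Step III.** Suppose that $\mathbf t$ violates (C). The harmonic sequence $\mathbf h=(1/(m+1))_{m\ge0}$ satisfies (C). By the sufficiency, which is proved independently below, the process with steps $\mathbf h$ is convergent exactly when the semigroup is.

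Let $s_m=1/(m+d)$, $d\ge1$, be any tail of $\mathbf h$. Then $\nu_m(l)=1/(m+d-1)$ for $0\le l<m$. Thus (2.4) gives $d_2(Z'_m,Y)^2\le2/m\le2/\sigma_m$. By (2.4) again and the triangle inequality,

$$d_2(Z_n,Z'_m)^2\ge\tfrac12d_2(Z_n,Y)^2-d_2(Z'_m,Y)^2\ge g_n/6-2/\sigma_m.$$

The same applies to the tails of $\mathbf t$. Hence every tail of $\mathbf t$ is separated from every tail of $\mathbf h$.

For the mapping $T_{\mathbf t}$, Step II shows that the process with steps $\mathbf h$ is convergent, while that with steps $\mathbf t$ is not. This disproves (b). For $T_{\mathbf h}$ the roles are reversed, which disproves (c).

*Sufficiency.* We first replace the squares in (1.3) by cubes.

**Step IV.** *For every step sequence, every $n\ge0$, and every $t\ge0$,*

$$\|x_n-S(t)x_0\|\le\|Ax_0\|\Big((t-\tau_n)^2+\sum_{k<n}t_k^3\Big)^{1/2}. \tag{2.14}$$

Let $r=\|Ax_0\|$. Put $y(s)=TS(s)x_0$ for $s\ge0$ and $z(\tau_k)=Tx_k$. For $s<0$ put $y(s)=z(s)=Tx_0-sAx_0$. Then $\mathbb Ey(-Y)=x_0$, so the variation of constants formula and (2.2) give

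$$S(t)x_0=\mathbb E\,y(t-Y),\qquad x_n=\mathbb E\,z(\tau_n-Z_n).$$

We have $\|S(s)x_0-x_0\|\le rs$ and $\|x_k-x_0\|\le r\tau_k$. It follows that $\|z(a)-y(s)\|\le r|a-s|$ whenever $a<0$ or $s<0$.

Assume (2.14) for all indices less than $n$ and all times. Since $T$ is nonexpansive, we then have

$$\|z(a)-y(s)\|^2\le r^2\big((a-s)^2+V(a)\big)$$

for every real $s$ and every value $a$ of $\tau_n-Z_n$. By Jensen's inequality and (2.3),

$$\|x_n-S(t)x_0\|^2\le r^2\big((\tau_n-t)^2+\mathbb E(Z_n-Y)^2+V(\tau_n)-g_n\big).$$

The upper bound in (2.4) completes the induction.

Applying (2.1) to $n$ steps of length $t/n$ and letting $n\to\infty$, we also recover the estimate

$$\|AS(t)x\|\le2\,d(x,F(T))(\pi t)^{-1/2}. \tag{2.15}$$

**Step V.** Assume (C). Let $n_j$ be the first index with $\tau_{n_j}\ge4^j$, and put

$$P_j=(I-t_{n_{j+1}-1}A)\cdots(I-t_{n_j}A),\qquad S_j=S(\tau_{n_{j+1}}-\tau_{n_j}).$$

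These mappings are nonexpansive, and (2.14) gives

$$\|P_jy-S_jy\|\le2^j\omega_j\|Ay\|,\qquad y\in D. \tag{2.16}$$

Since $\omega_j\to0$, we have $V(t)=o(t)$. Hence $\sum_{k<n}t_k^2\le(\tau_nV(\tau_n))^{1/2}=o(\tau_n)$.

Let $y_j$ denote either $x_{n_j}$, for an orbit of $(*)$ started at any index, or $S(\tau_{n_j})x$. By (2.1) or (2.15), there is $K$ such that $\|Ay_j\|\le K2^{-j}$ for all large $j$.

Thus $(y_j)$ is an orbit of one of the families $(P_j)$, $(S_j)$, and by (2.16) it obeys the recursion of the other with errors at most $K\omega_j$. For large $J$, the exact orbit of the other family started from $y_J$ therefore stays within $K\sum_{j\ge J}\omega_j$ of $(y_j)$.

If the other system is convergent, it follows that $(y_j)$ is a Cauchy sequence. Its limit is a fixed point. The distance from the full orbit to that point is nonincreasing, so the full orbit converges. This proves (b) and (c).

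Finally let $(t_n)$ be nonincreasing. The steps with $n_j\le n<n_{j+1}$ have sum between $4^j$ and $4^{j+1}$. Hence

$$t_{n_{j+1}}\le\omega_j\le2t_{n_j},\qquad \frac{4^j}{n_{j+1}}\le t_{n_j}\le\frac{2\cdot4^j}{n_j},\qquad \frac{4^j}{n_{j+1}}\le\sum_{n_j\le n<n_{j+1}}\frac{t_n}{n}\le\frac{4^{j+1}}{n_j}.$$

Both $\sum\omega_j$ and $\sum t_n/n$ therefore converge exactly when $\sum4^j/n_j$ does. This proves Theorem 1. ∎

The construction in Step II also distinguishes any two constant steps. Let $\Lambda(T)$ be the set of $\alpha\in(0,1]$ such that $((1-\alpha)I+\alpha T)^nx$ converges strongly for every $x\in D$.

**THEOREM 2.** *A set $\Lambda\subset(0,1]$ equals $\Lambda(T)$ for some $X,D,T$ as in Section 1, with $X$ separable, if and only if it is a $G_\delta$ set. In that case one can take $D=X$ and $F(T)=\{0\}$.*

*Proof. Necessity.* Write $x_n^\alpha$ for the iterates of $x$ with constant step $\alpha$. Their distance to each fixed point is nonincreasing, so they converge strongly if and only if $\inf_nd(x_n^\alpha,F(T))=0$. As $x_n^\alpha$ is continuous in $\alpha$, this is a $G_\delta$ condition on $\alpha$. By nonexpansiveness it suffices to impose it for $x$ in a countable dense subset of $D$.

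*Sufficiency.* Take constant steps $t_n=\alpha$ and $s_m=\beta$ with $\alpha<\beta$. For $n,m\ge1$ we have $\mathbb P(Z_n=\alpha)=\alpha$ and $Z'_m\ge\beta$. Hence $d_2(Z_n,Z'_m)^2\ge\alpha(\beta-\alpha)^2$. Constant sequences violate (C) and $g_n\le1$, so any two distinct constant sequences are separated.

Let $\Omega\subset(0,1]$ be nonempty and compact. Choose the integers in (2.11) for the step $\min\Omega$. They then serve for every $\alpha\in\Omega$, so Step II gives mappings $T_\alpha$ on one copy of $c_0$. Each coordinate of $T_\alpha v$ is continuous in $\alpha$, and (2.12) bounds the tails uniformly in $\alpha$. Since each $T_\alpha$ is nonexpansive, $(\alpha,v)\mapsto T_\alpha v$ is continuous. Thus

$$(T_\Omega v)(\alpha)=T_\alpha(v(\alpha))$$

defines a nonexpansive mapping of the separable space $C(\Omega,c_0)$, with $0$ as its only fixed point.

If $\beta\in\Omega$, take as initial point the constant function equal to the point $x_0$ of Step II. Evaluation at $\beta$ shows that its orbit with step $\beta$ does not converge.

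If $\beta\notin\Omega$, let $(v_n)$ be any orbit with step $\beta$. By Step II, the continuous functions $\alpha\mapsto\|v_n(\alpha)\|$ decrease pointwise to $0$. By Dini's theorem they do so uniformly. Hence $\Lambda(T_\Omega)=(0,1]\setminus\Omega$.

For $\Lambda=(0,1]$ take $T=0$. Otherwise write $(0,1]\setminus\Lambda$ as a countable union of nonempty compact sets $\Omega_i$. On the $c_0$-sum of the spaces $C(\Omega_i,c_0)$, let $T$ act as $T_{\Omega_i}$ in the $i$th component. The norm of each component is nonincreasing along orbits, so an orbit tends to $0$ exactly when all its components do. Therefore $\Lambda(T)=\bigcap_i\Lambda(T_{\Omega_i})=\Lambda$. ∎

The situation is different in the following spaces.

**THEOREM 3.** *Let $X$ be a closed subspace of a space $L^p$, $2\le p<\infty$, and let $D,T$ be as in Section 1. For every step sequence with $\sup t_n<1$, the process $(*)$ is convergent if and only if the semigroup is convergent.*

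*Proof.* Translate so that $0\in F(T)$. The positive constants $c,C,\kappa$ below depend only on $p$ and $\sup t_n$.

**Step I.** *There is $C$ such that, whenever $x_{n+1}=x_n-t_nAx_n$ and $u_{n+1}=S(t_n)u_n$, the quantity*

$$\|x_n-u_n\|^p+C\|x_n\|^p+C\|u_n\|^p \tag{2.17}$$

*is nonincreasing.*

For real $e,w$ let $B(e,w)=|e+w|^p-|e|^p-p|e|^{p-2}ew$. This function is convex in $w$. By Taylor's formula it lies between two positive multiples of $(|e|+|w|)^{p-2}w^2$, and both its partial derivatives are bounded in absolute value by $C(|e|+|w|)^{p-2}|w|$. For $t=t_n$ and real $a,\xi$ we have

$$(1-t)|a|^p+t|a+\xi|^p-|a+t\xi|^p\ge tB(a+t\xi,(1-t)\xi)\ge ctB(a,\xi). \tag{2.18}$$

Put $x=x_n$ and $\xi=Tx-x$. For $0\le\theta\le t$ put $u=S(\theta)u_n$, $\eta=Tu-u$, and $e=x+\theta\xi-u$. Then

$$u'=\eta,\qquad e'=\xi-\eta,\qquad x-u=e-\theta\xi,\qquad Tx-Tu=e+(1-\theta)\xi-\eta.$$

Unmarked integrals are over the underlying measure space. From (2.18) and $\|Tx\|\le\|x\|$,

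$$\|x_n\|^p-\|x_{n+1}\|^p\ge ct\int B(x,\xi). \tag{2.19}$$

Differentiate $\|u\|^p$ and $\|e\|^p$, and use $\|Tu\|\le\|u\|$ and $\|Tx-Tu\|\le\|x-u\|$. This gives

$$\|u_n\|^p-\|u_{n+1}\|^p\ge\int\!\!\int_0^tB(u,\eta)\,d\theta, \tag{2.20}$$

$$\|e(t)\|^p-\|e(0)\|^p\le\int G,\qquad G=\int_0^t\big[B(e,-\theta\xi)-B(e,(1-\theta)\xi-\eta)\big]\,d\theta. \tag{2.21}$$

We estimate $G$ pointwise, using a jointly measurable version of $\eta$. Let $\bar\eta=t^{-1}\int_0^t|\eta|\,d\theta$.

Suppose first that $\bar\eta\le\kappa|\xi|$, where $\kappa\le1$. If $\eta$ vanished, $G$ would be minus the left side of (2.18) with $a=e(0)$. In general, remove $\eta$ from the second argument of $B$ by convexity, and then replace $e$ by $e(0)+\theta\xi$, which differs from it by at most $\bar\eta$. The bounds on the derivatives give

$$G\le-ctB(e(0),\xi)+Ct(|e(0)|+|\xi|)^{p-2}|\xi|\,\bar\eta.$$

Fix $\kappa$ so small that the right side is nonpositive.

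Suppose next that $\bar\eta>\kappa|\xi|$, and let $u_*=\min_\theta|u|$. Then $|e|\le|x|+|\xi|+u_*+\bar\eta$. Dropping the negative term of $G$ and using Jensen's inequality, we find

$$G\le CtB(x,\xi)+Ct\big(u_*^{p-2}\bar\eta^2+\bar\eta^p\big)\le CtB(x,\xi)+C\int_0^tB(u,\eta)\,d\theta.$$

These two bounds and (2.19)–(2.21) prove Step I.

**Step II.** Suppose that one of the two systems is convergent. Let $(y_n)$ be an orbit of the other, where the semigroup is sampled at the times $\tau_n$. If $\|y_n\|\to0$ we are done. Otherwise rescale so that $\|y_n\|$ decreases to $1$.

With $C$ as in (2.17), choose $\lambda\in(0,1)$ such that $f(s)=(1-s)^p+Cs^p$ is strictly decreasing on $[0,\lambda]$. Let $(w_n^m)_{n\ge m}$ be the orbit of the convergent system started at index $m$ from $\lambda y_m\in D$. As $m\to\infty$, uniformly in $n\ge m$, we have $\|w_n^m\|\le\lambda+o(1)$. By the triangle inequality and (2.17),

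$$f(\|w_n^m\|)\le\|y_n-w_n^m\|^p+C\|w_n^m\|^p\le f(\lambda)+o(1).$$

Hence $\|w_n^m\|\to\lambda$ and $\|y_n-w_n^m\|\to1-\lambda$.

The vectors $w_n^m/\lambda$ and $(y_n-w_n^m)/(1-\lambda)$ thus have norms tending to $1$, and so does their convex combination $y_n$. Uniform convexity gives $\sup_{n\ge m}\|w_n^m-\lambda y_n\|\to0$. Each sequence $(w_n^m)_n$ converges, so $(y_n)$ is Cauchy. If it comes from the semigroup, its limit is a fixed point by (2.15), and the whole trajectory converges. ∎

## 3. CONSEQUENCES AND CONCLUDING REMARKS

(i) Among step sequences satisfying (C), convergence of $(*)$ is a property of $T$ alone, in every Banach space. This class contains $t_n=(n+1)^{-\gamma}$ for all $0<\gamma\le1$, whereas square summability requires $\gamma>1/2$. It contains $t_n=(\log(n+3))^{-\beta}$, $\beta>0$, exactly when $\beta>1$.

(ii) Taking $\Lambda=\{1\}$ in Theorem 2 gives a nonexpansive mapping of a separable Banach space such that $T^nx\to0$ for every $x$, although every proper average of $I$ and $T$ has an orbit which does not converge strongly. For another such mapping, the averaged iteration is convergent exactly when the parameter is irrational. By Theorem 3, in Hilbert spaces and in the Lebesgue and Sobolev spaces with $2\le p<\infty$, the set $\Lambda(T)\cap(0,1)$ is either empty or all of $(0,1)$.

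(iii) The proof of (2.14) uses no fixed point. For every nonexpansive $T:D\to D$ it gives the first order estimate

$$\Big\|\Big(I-\frac tnA\Big)^nx-S(t)x\Big\|\le\frac{t^{3/2}}{n}\|Ax\|,\qquad n\ge t>0,$$

in place of the bound $t\,n^{-1/2}\|Ax\|$ in [12, Proposition 3.10].

*Remark.* Theorem 1 does not extend to all Lipschitz accretive operators. On complex $\ell^2$, regarded as a real space, let $A$ be diagonal with entries $i+1/k$, $k\ge1$. Its semigroup tends strongly to $0$, but

$$\Big\|\prod_{k<n}(I-t_kA)\Big\|^2\ge\prod_{k<n}(1+t_k^2).$$

By the uniform boundedness principle, $(*)$ has an unbounded orbit whenever $\sum t_n^2=\infty$.

We do not know whether Theorem 3 holds in every uniformly convex space, or even in $L^p$ for $1<p<2$.
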